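\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\lstar}{L*}
\newcommand{\rmax}{\mathbb{R}_{\mathrm{max}}}
\spnewtheorem{mytheorem}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{mylemma}[mytheorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{mycorollary}[mytheorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{mydefinition}[mytheorem]{Definition}{\bfseries}{\rmfamily}

\title{A Short Termination Proof for Learning\\
Weighted Finite Automata over the Max-Plus Semiring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Termination Proof for Max-Plus WFA Learning}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Okudono, Waga, Sekiyama and Hasuo gave an \lstar-style algorithm for learning
weighted automata over the max-plus semiring. They proved that it terminates
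if every weight of the target is a finite rational number and the learner
uses principal solutions of its linear systems. We prove this theorem by
counting. Up to additive constants, the Hankel matrix has finitely many rows
and columns, and every update of the table brings in a new one. The proof
consists of two short lemmas and never compares one hypothesis automaton with
another. It also removes the assumption on principal solutions and bounds the
number of queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background}
In \emph{active automata learning}, a learner identifies a hidden function $f$
on words by asking questions. A \emph{membership query} asks for a value
$f(w)$. An \emph{equivalence query} submits a hypothesis automaton, and the
answer is either that it computes $f$ or a \emph{counterexample}, a word on
which it is wrong. Angluin's \lstar\ algorithm~\cite{Angluin} learns regular
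languages in this way. It has been extended to \emph{weighted finite automata}
(WFAs) over fields (see~\cite{BM}) and over principal ideal
domains~\cite{HKRS}. These algorithms maintain a table, which is a finite part
of the \emph{Hankel matrix} $H(p,s)=f(ps)$.

\paragraph{Termination of the Max-Plus WFA Learning}
Okudono et al.~\cite{OWSH} study the max-plus semiring. Their algorithm
enlarges the table until it is both \emph{row-closed} and
\emph{column-closed}, and then submits a hypothesis. They show that it can
diverge. Their main theorem~\cite[Thm.~16]{OWSH} states that it terminates if
all weights of the target WFA are rational numbers (so none is $-\infty$) and
the hypotheses are built from principal, that is, greatest, solutions.

The hard part of their proof is to exclude an infinite sequence of
counterexamples. A counterexample adds columns to the table without any test
of linear dependence, so it is not evident that these columns are new in a
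useful sense. The proof in~\cite{OWSH} therefore follows the transition
weights of successive hypotheses. It shows that they decrease once the set of
rows has stabilized, and then rules out an infinite descent.

\paragraph{Counting Columns}
We observe that one of the added columns is always new. The equations that
make a hypothesis correct on the table are linear in the column of $H$
concerned. They therefore hold for every scalar multiple of that column too,
whether or not it is in the table. Consequently a counterexample must
contribute a column that is not a scalar multiple of an old one, and a single
count handles all updates of the table.

\paragraph{Contributions}
This paper contains the following.
\begin{itemize}
 \item A short, self-contained proof of~\cite[Thm.~16]{OWSH}. It allows
 arbitrary solutions of the linear systems and gives explicit bounds
 (\S\ref{sec:termination}).
 \item As a by-product, termination for some classes of WFAs in which $-\infty$
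 occurs (\S\ref{sec:infty}). Finding such classes is proposed as future work
 in~\cite{OWSH}.
\end{itemize}

\paragraph{Notations}
The alphabet $\Sigma$ is finite, and the empty word is $\epsilon$. The
suffixes of a word include $\epsilon$ and the word itself. For
$P\subseteq\Sigma^*$ we put $P\Sigma=\{p\sigma\mid p\in P,\ \sigma\in\Sigma\}$.
As in~\cite{OWSH}, $H(p,:)$ and $H(:,s)$ denote a row and a column of $H$.

\paragraph{Related Work}
The closest work is~\cite{OWSH}, which contains the only earlier proof of the
theorem that we know of. We compare the two proofs in
\S\ref{subsec:comparison}. The finiteness statement in Lemma~\ref{lem:finite}
is taken from there, and the underlying projective finiteness of max-plus
matrix products goes back to Gaubert~\cite{Gaubert95,Gaubert96}.

That a closedness defect yields a new row of the whole Hankel matrix is a
standard observation~\cite{Angluin,HKRS}. Charging counterexamples to distinct
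columns is also a known idea for Boolean tables, where it is used in learning
alternating automata~\cite{AEF,BLLR,KW}. Our contribution is to see that this
idea, applied up to scalars, replaces the descent argument of~\cite{OWSH}.
Rows up to scalars are used by Pasti et al.~\cite{Pasti} in a different
algorithm, which learns deterministic WFAs over semifields.

The general termination theorem of van Heerdt et al.~\cite[Thm.~14]{HKRS} also
concerns a different algorithm, and it assumes a progress measure and an
ascending chain condition on the row semimodule. Daviaud and
Johnson~\cite{DJ} study the limits of \lstar-style learning over general
semirings.

\section{Preliminaries}

\subsection{The Max-Plus Semiring}
The semiring $\rmax$ is $\mathbb{R}\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$
and $a\otimes b=a+b$. Matrix products and linear combinations are formed with
these operations. Thus the scalar multiple $\lambda\otimes x$ adds $\lambda$
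to every entry of $x$. Vectors $x$ and $y$ are \emph{proportional} if
$x=\lambda\otimes y$ for some $\lambda\in\mathbb{R}$. This is an equivalence
relation. The row vector $e_p$ has $0$ at position $p$ and $-\infty$ elsewhere.

For a matrix $T$ and a row vector $b$ with real entries, the \emph{principal
solution} of $xT=b$ is $\bar x(i)=\min_j(b(j)-T(i,j))$. It solves the system
whenever some $x$ does, because then $x\le\bar x$ and
$b=xT\le\bar xT\le b$. So using principal solutions is one correct way to
decide solvability and to choose a solution. We need nothing else about them.

\subsection{Weighted Automata}
\begin{mydefinition}[WFA]
A \emph{WFA} $A=(\Sigma,\alpha,\beta,(A_\sigma)_{\sigma\in\Sigma})$ with $d$
states consists of a row vector $\alpha\in\rmax^d$, a column vector
$\beta\in\rmax^d$ and matrices $A_\sigma\in\rmax^{d\times d}$. All their
entries are called \emph{weights}. For $w=w_1\dots w_n$ we write
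$A_w=A_{w_1}\cdots A_{w_n}$, with $A_\epsilon$ the identity matrix. The WFA
computes $f_A(w)=\alpha A_w\beta$.
\end{mydefinition}

\begin{mydefinition}[Hankel matrix, row class, column class]
The \emph{Hankel matrix} of $f\colon\Sigma^*\to\rmax$ is given by
$H(p,s)=f(ps)$ for $p,s\in\Sigma^*$. Words $p,p'$ are in the same \emph{row
class} if $H(p,:)$ and $H(p',:)$ are proportional. Words $s,s'$ are in the same
\emph{column class} if $H(:,s)$ and $H(:,s')$ are proportional.
\end{mydefinition}
The classes refer to the whole infinite matrix. They are used only in the
analysis, and the learner does not compute them.

\section{The WFA Learning Algorithm}\label{sec:algorithm}
This section recalls the algorithm of~\cite{OWSH}. Fix a target $f$ with
Hankel matrix $H$.

\subsection{Row-Closedness and Column-Closedness}
A \emph{table} is the restriction $H_{(P,S)}$ of $H$ to $P\times S$, where
$P$ and $S$ are finite sets of words containing $\epsilon$, $P$ is
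prefix-closed, and $S$ is suffix-closed. For any word $t$, let
\[
 h_t=\bigl(f(pt)\bigr)_{p\in P}
\]
be the column $H(:,t)$ restricted to $P$. The columns of the table are the
$h_s$ with $s\in S$.

\begin{mydefinition}[closedness, hypothesis~\cite{OWSH}]
The table is \emph{row-closed} if, for all $p\in P$ and $\sigma\in\Sigma$, the
vector $(f(p\sigma s))_{s\in S}$ is a linear combination of its rows.
Equivalently, there are matrices $X_\sigma\in\rmax^{P\times P}$ with
\begin{equation}\label{eq:closed}
 X_\sigma h_s=h_{\sigma s}\qquad(\sigma\in\Sigma,\ s\in S).
\end{equation}
The table is \emph{column-closed} if, for all $\sigma\in\Sigma$ and $s\in S$,
the vector $h_{\sigma s}$ is a linear combination of its columns. If both hold,
a \emph{hypothesis} is any WFA
$B=(\Sigma,e_\epsilon,h_\epsilon,(X_\sigma)_{\sigma\in\Sigma})$ whose matrices
satisfy~\eqref{eq:closed}. It has $|P|$ states.
\end{mydefinition}

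\subsection{The Algorithm}
Algorithm~\ref{alg:learn} changes the table by three kinds of updates, marked
(R), (C) and (E). Each keeps $P$ prefix-closed and $S$ suffix-closed. The values
of $f$ are obtained by membership queries and stored.

\begin{algorithm}[t]
\caption{The learning algorithm of~\cite{OWSH}, written as a single loop}
\label{alg:learn}
\begin{algorithmic}[1]
\State $P\gets\{\epsilon\}$, $S\gets\{\epsilon\}$
\Loop
 \If{row-closedness fails for some $p\in P$ and $\sigma\in\Sigma$, or
     column-closedness fails for some $\sigma\in\Sigma$ and $s\in S$}
  \State choose one such failure
  \State for a row failure, add $p\sigma$ to $P$ \Comment{(R)}
  \State for a column failure, add $\sigma s$ to $S$ \Comment{(C)}
 \Else
  \State choose a hypothesis $B$ and ask an equivalence query
  \If{$f_B=f$} \Return $B$ \EndIf
  \State let $w$ be the counterexample and $p$ its longest prefix in $P$
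  \State write $w=uv$ with $|u|=\min(|p|+1,|w|)$
         \Comment{so $u\in P\cup P\Sigma$}
  \State add all suffixes of $v$ to $S$ \Comment{(E)}
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

In~\cite[Algorithm~1]{OWSH} the same updates are made in a particular order,
by nested loops: \textsc{Enclose-Row} repeats (R), \textsc{Enclose-Column}
repeats (C), and the two alternate until neither changes the table. Apart from
finite searches for a failure, each loop there is repeated only after an update.
It is therefore enough to bound the number of updates in every execution of
Algorithm~\ref{alg:learn}.

\section{Termination of the Max-Plus WFA Learning}\label{sec:termination}

\begin{mytheorem}\label{thm:term}
Let $A$ be a WFA with $d$ states whose weights all lie in $\mathbb{Q}$. Then
every execution of Algorithm~\ref{alg:learn} with target $f=f_A$ terminates,
whichever solutions of~\eqref{eq:closed} and whichever counterexamples are
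chosen.

More precisely, let $q\ge1$ be a common denominator of the weights, let $D$ be
the largest weight minus the smallest, and let $N=(qD+1)^d$. The algorithm asks
at most $N$ equivalence queries and returns a WFA for $f$ with at most $N$
states.
\end{mytheorem}

The first assertion, in the case of principal solutions,
is~\cite[Thm.~16]{OWSH}. The proof has three steps.
\begin{description}
 \item[Step 1] There are at most $N$ row classes and at most $N$ column classes.
 \item[Step 2] Every counterexample brings a new column class into $S$.
 \item[Step 3] The other updates bring in new classes too, so there are
 finitely many updates.
\end{description}

\subsection{Step 1: The finiteness of the classes}

\begin{mylemma}\label{lem:finite}
For $A$ and $N$ as in Theorem~\ref{thm:term}, the function $f_A$ has at most
$N$ row classes and at most $N$ column classes.
\end{mylemma}
\begin{proof}
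Any two entries of $\alpha A_p$ differ by at most $D$. This is clear for
$p=\epsilon$. Otherwise $\alpha A_p=xA_\sigma$ for a real vector $x$ and a
letter $\sigma$, and for all $j,k$,
\[
 \max_i\bigl(x(i)+A_\sigma(i,j)\bigr)\le
 \max_i\bigl(x(i)+A_\sigma(i,k)\bigr)+D .
\]
Subtracting its least entry, we see that $\alpha A_p$ is proportional to one of
the $N$ vectors in $\{0,\frac1q,\frac2q,\dots,D\}^d$. Since
$H(p,s)=(\alpha A_p)(A_s\beta)$, proportional vectors $\alpha A_p$ give
proportional rows of $H$. The transposed argument, applied to $A_s\beta$, gives
the bound for columns.
\qed
\end{proof}

\subsection{Step 2: The progress made by a counterexample}

\begin{mylemma}\label{lem:new}
Let $f\colon\Sigma^*\to\rmax$ be any function, and let $B$ be a hypothesis for
a row- and column-closed table $H_{(P,S)}$. If $u\in P\cup P\Sigma$ and
$f_B(uv)\ne f(uv)$, then some suffix of $v$ lies in a column class that does
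not meet $S$.
\end{mylemma}
\begin{proof}
Call a word $t$ \emph{good} if
\begin{align}
 X_\sigma h_t&=h_{\sigma t} &&\text{for all }\sigma\in\Sigma,\label{eq:one}\\
 e_\epsilon X_r h_t&=f(rt) &&\text{for all }r\in P\cup P\Sigma.\label{eq:two}
\end{align}

\emph{Every $t\in S$ is good.} Here \eqref{eq:one} is~\eqref{eq:closed}. We
prove~\eqref{eq:two} for all $t\in S$ by induction on $|r|$. For $r=\epsilon$
it holds by the definition of $h_t$. Otherwise $r=p\sigma$ with $p\in P$,
since $P$ is prefix-closed. Column-closedness gives
$h_{\sigma t}=\bigoplus_{s\in S}y_s\otimes h_s$ for some $y_s\in\rmax$. By
\eqref{eq:one} and the induction hypothesis for $p$,
\[
 e_\epsilon X_pX_\sigma h_t
 =e_\epsilon X_ph_{\sigma t}
 =\bigoplus_{s\in S}y_s\otimes f(ps)
 =h_{\sigma t}(p)=f(p\sigma t).
\]

\emph{Goodness depends only on the column class.} The value $f(rt)$ and the
entries $h_t(p)=H(p,t)$ and $h_{\sigma t}(p)=H(p\sigma,t)$ all come from the
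column $H(:,t)$. So if $H(:,t')=\lambda\otimes H(:,t)$, then replacing $t$ by
$t'$ multiplies both sides of~\eqref{eq:one} and~\eqref{eq:two} by the scalar
$\lambda$.

Now suppose that the column class of every suffix of $v$ meets $S$. Then all
these suffixes are good. Applying~\eqref{eq:one} to the letters of $v$ from
right to left gives $X_vh_\epsilon=h_v$, and then~\eqref{eq:two} gives
\[
 f_B(uv)=e_\epsilon X_uX_vh_\epsilon=e_\epsilon X_uh_v=f(uv),
\]
a contradiction.
\qed
\end{proof}

\subsection{Step 3: Counting the updates}

\begin{proof}[of Theorem~\ref{thm:term}]
We check that every update brings in a new class.
\begin{description}
 \item[(R)] The row class of $p\sigma$ did not meet $P$ before the update.
 Otherwise $(f(p\sigma s))_{s\in S}$ would be a scalar multiple of a row of the
 table, hence a linear combination of its rows.
 \item[(C)] For the same reason, the column class of $\sigma s$ did not meet $S$.
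 \item[(E)] By Lemma~\ref{lem:new}, the column class of some added suffix did
 not meet $S$.
\end{description}
The sets $P$ and $S$ only grow, and initially each meets one class. By
Lemma~\ref{lem:finite}, there are at most $N-1$ updates (R), and at most $N-1$
updates (C) and (E) together. Every iteration makes an update or returns a WFA
for $f$. Hence the algorithm returns such a WFA, with $|P|\le N$ states, after
at most $N-1$ counterexamples.
\qed
\end{proof}

The count bounds the membership queries as well. If $\ell\ge1$ bounds the
lengths of the counterexamples, then $|S|\le1+(N-1)\ell$. Every queried word is
in $(P\cup P\Sigma)S$, so there are at most $(|\Sigma|+1)N^2\ell$ of them.

\subsection{Comparison with the Original Proof}\label{subsec:comparison}
The proof in~\cite[\S5]{OWSH} has five lemmas and three propositions, and it
also relies on the agreement of hypotheses with their
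tables~\cite[Thm.~12]{OWSH}. Two of its ingredients remain here, and both are
proved in full above. Lemma~\ref{lem:finite} condenses its Step~1. The
calculations in Lemma~\ref{lem:new}, restricted to words in $S$, are a form
of~\cite[Thm.~12]{OWSH}.

The added observation is that goodness depends only on the column class. It
replaces all of Step~3 of~\cite{OWSH}: the monotonicity of principal solutions
under added equations, the lemma excluding their infinite descent, and the
extraction of a subsequence of hypotheses to which that lemma applies. It also
lets us count the three kinds of updates at once, whereas~\cite{OWSH} shows
that they cease one kind after another.

\section{Targets with the Weight $-\infty$}\label{sec:infty}
Steps~2 and~3 use nothing about the target except the numbers of its classes.
They therefore prove the following.

\begin{mycorollary}\label{cor:general}
If $f\colon\Sigma^*\to\rmax$ has $m$ row classes and $n$ column classes, both
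finite, then Algorithm~\ref{alg:learn} asks at most $n$ equivalence queries and
returns a WFA for $f$ with at most $m$ states.
\end{mycorollary}

\begin{mycorollary}
Let $A$ have weights in $\mathbb{Q}\cup\{-\infty\}$. Suppose that, for some
$k\ge1$, no matrix $A_w$ with $|w|=k$ has an entry $-\infty$. Let $L$ be a
regular language, and let $f$ equal $f_A$ on $L$ and $-\infty$ elsewhere. Then
Algorithm~\ref{alg:learn} terminates on the target $f$.
\end{mycorollary}
\begin{proof}
If $|p|\ge k$, then $\alpha A_p=xA_w$ for a vector $x$ and a word $w$ of length
$k$. Either all entries of $xA_w$ are $-\infty$, or none is. In the second case
the inequality in Lemma~\ref{lem:finite} applies, with $D$ the largest
difference between entries of the finitely many matrices $A_w$, $|w|=k$. The
finite entries of all the vectors $\alpha A_p$ have a common denominator, and
only finitely many words are shorter than $k$. So $f_A$ has finitely many row
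classes, and symmetrically finitely many column classes.

Let $\chi$ be $0$ on $L$ and $-\infty$ elsewhere. Since $L$ and its reversal
are regular, the Hankel matrix of $\chi$ has finitely many distinct rows and
columns. As $f=f_A+\chi$, the row class of a word for $f$ is determined by its
row class for $f_A$ and its row for $\chi$, and likewise for columns. Now apply
Corollary~\ref{cor:general}.
\qed
\end{proof}

\section{Conclusions \& Future Work}
The termination theorem of~\cite{OWSH} follows from counting the rows and
columns of the Hankel matrix up to scalars. The order on $\rmax$ and the
rationality of the weights are needed only to show that these counts are
finite, and the choice of solutions plays no role.

The bound $N$ is exponential in the number of states of the target, and we have
not determined how far it can be improved. It also remains to describe exactly
the targets on which every execution terminates, for which
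Corollary~\ref{cor:general} gives a sufficient condition.

\end{document}
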